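# Exponentially Many Offline Scenarios Can Be Necessary for Convergence of Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offline sampling approach to Stochastic Model Predictive Control of Lorenzen, Dabbene, Tempo and Allgöwer, polynomially many scenarios ensure constraint satisfaction, while stability rests on a further hypothesis. We ask how many scenarios it takes to do without that hypothesis. For every horizon $T\ge3$ and every $r\ge1$, we construct a linear system with $5r$ iid modes and $O(rT^3)$ states, together with constraints, weights and terminal ingredients. For this instance, any fixed choice of fewer than $(r+1)^{T-2}$ scenarios leaves a robustly feasible initial state from which the closed loop converges for no disturbance sequence. Conversely, let the terminal set satisfy the constraints, and repeat the first step constraint along a few "anchor" realizations. Then, for $n$ states and $m$ inputs, $(n+m)^{O(T)}$ scenarios give almost sure convergence on any polytope of robustly feasible states. With the Riccati gain, one anchor and polynomially many scenarios suffice. Without anchors, exponentially many can be needed even for that gain.

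## 1 Introduction

Sampling is a standard way to handle chance constraints in Stochastic Model Predictive Control (SMPC) with parametric uncertainty [5, 6]. Lorenzen, Dabbene, Tempo and Allgöwer [1] moved the sampling to the design phase. They showed that polynomially many offline samples guarantee chance constraint satisfaction with high confidence, and they obtained recursive feasibility from a robust first step constraint (see also [2, 13]). Later work reduced the number of constraints by probabilistic scaling [3] and carried the approach over to data-driven control [4].

The stability result in [1] has no sample bound attached. It assumes a matrix inequality involving the probability $\varepsilon_f$ that the shifted plan becomes infeasible. For additive disturbances, $\varepsilon_f$ can be prescribed by tightening the constraints, without adding any [2]. One may therefore hope that more scenarios, or better chosen ones, would give stability under parametric uncertainty at a moderate price.

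The main contribution of this paper is to show that the price can be exponential in the horizon $T$. We construct instances of dimension $O(rT^3)$ on which $5r+T-1$ scenarios give recursive feasibility and sure constraint satisfaction. Convergence from all robustly feasible states, however, requires $(r+1)^{T-2}$ scenarios. This holds even if they are selected with full knowledge of the system, and removing redundant constraints does not help.

The bound covers the algorithm of [1] and a larger class of *anchored* designs. In that class we prove an upper bound whose logarithm has the same order once the dimension is at least $4T^4$. We also show that anchoring together with the Riccati gain brings the count down to a polynomial, while neither does so alone.

To our knowledge, no lower bound of this kind has been published. Scenario schemes with convergence guarantees use additional devices, such as a rule for retaining the previous plan [5] or a Lyapunov decrease constraint [7]. Our bounds do not apply to those. The convergence results in [8] concern additive disturbances, and the negative results in [12] concern random input losses rather than the number of scenarios. Exponential sample sizes are familiar from multistage stochastic programming [9], where they serve to approximate an expected cost with recourse. Here there is no recourse and the cost is exact.

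Three ideas are borrowed. The failure we construct is a form of the time inconsistency known from constrained Markov decision processes [10]. The upper bound combines local stability with a positive probability of reaching the local region, as in [2]. The anchors are chosen by moment matching, as in scenario tree generation [14].

Section 2 defines the class of designs. Section 3 begins with an example and then proves the lower and upper bounds. Section 4 concludes.

**Notation.** We write $\mathbb N_i^j=\{i,\dots,j\}$, $\operatorname{co}$ for the convex hull and $\mathbf 1\{\cdot\}$ for an indicator. Polytopes are bounded. A realization of the uncertainty is a *letter*, and a finite sequence of letters is a *word* or *scenario*. Juxtaposition denotes concatenation. For any set $\mathbb A$ of letters, including the empty set, $\mathbb A^0$ consists of the empty word.

## 2 Problem Setup and Preliminary Results

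Consider
$$x_{k+1}=A(q_k)x_k+B(q_k)u_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m .$$
The rows of $\mathbb X=\{x\mid H_xx\le1\}$ are individual chance constraints, and $\mathbb U=\{u\mid H_uu\le 1\}$ is a hard constraint. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. We identify a letter $q$ with the pair $(A(q),B(q))$.

**Assumption 1 (Uncertainty).** The letters are iid. Their support $\mathbb G$ lies in a known polytope $\bar{\mathbb G}$.

**Assumption 2 (Terminal Ingredients).** A gain $K$, a matrix $P\succ0$ and a polytope $\mathbb X_T=\{x\mid H_Tx\le1\}$ are given. With $A_{cl}=A+BK$, they satisfy $\mathbb X_T\subseteq\mathbb X$, $K\mathbb X_T\subseteq\mathbb U$, $A_{cl}(g)\mathbb X_T\subseteq\mathbb X_T$ for all $g\in\bar{\mathbb G}$, and
$$Q+K^\top RK+\mathbb E[A_{cl}^\top PA_{cl}]\preceq P. \tag{1}$$

Assumption 2 is slightly stronger than its counterpart in [1], which asks only for the chance constraints to hold from $\mathbb X_T$. We call $K$ the *Riccati gain* if (1) is an equality and $RK+\mathbb E[B^\top PA_{cl}]=0$. In all examples, $\bar{\mathbb G}=\operatorname{co}\mathbb G$.

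A *plan* $\mathbf v=(v_0,\dots,v_{T-1})$ prescribes the input $Kx+v_l$ at prediction step $l$. Given the current state and a plan, $\hat x(s)$ and $\hat u(s)$ denote the predicted state and input after the word $s$. A plan of the form $(v_0,0,\dots,0)$ is called *one-shot*.

The cost $J_T(x,\mathbf v)$ is the exact expectation of the first $T$ stage costs plus the terminal cost with weight $P$. It is a quadratic form, strictly convex in $\mathbf v$. By (1), the shifted plan $\tilde{\mathbf v}=(v_1,\dots,v_{T-1},0)$ satisfies
$$\mathbb E\,J_T(\hat x(q),\tilde{\mathbf v})\le J_T(x,\mathbf v)-x^\top Qx. \tag{2}$$
For the Riccati gain, completing squares gives
$$J_T(x,\mathbf v)=x^\top Px+\sum_{l=0}^{T-1}v_l^\top\tilde Rv_l,\qquad \tilde R=R+\mathbb E[B^\top PB]. \tag{3}$$

### 2.1 Offline Scenario Designs

A *design* consists of

- nonempty finite scenario sets $\mathbb S_l\subseteq\mathbb G^l$, $l\in\mathbb N_0^T$;
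- a finite, possibly empty set of *anchors* $\mathbb A\subseteq\mathbb G$ with $\mathbb A\mathbb S_l\subseteq\mathbb S_{l+1}$ for $l<T$;
- a closed convex set $\mathbb C$, at every point of which the following constraints can be met:

$$
\begin{aligned}
&\hat x(s)\in\mathbb X && s\in\mathbb S_l,\ l\in\mathbb N_1^{T-1},\\
&\hat u(s)\in\mathbb U && s\in\mathbb S_l,\ l\in\mathbb N_0^{T-1},\\
&\hat x(s)\in\mathbb X_T && s\in\mathbb S_T,
\end{aligned}\tag{4}
$$
$$\hat x(wg)\in\mathbb C\qquad w\in\mathbb A^l,\ g\in\bar{\mathbb G},\ l\in\mathbb N_0^{T-1}. \tag{5}$$

The controller minimizes $J_T(x_k,\cdot)$ subject to (4) and (5), and applies $u_k=Kx_k+v_0^*$. By (5) with $l=0$, it is recursively feasible on $\mathbb C$. The *size* of the design is $\sum_{l\ge1}|\mathbb S_l|$.

The algorithm of [1] has $\mathbb A=\emptyset$, so that (5) is the first step constraint, and $\mathbb C$ is a (maximal) robust control invariant set. For a chance constraint of level $\varepsilon$ at step $l$, it draws
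$$N_l=\left\lceil\frac5\varepsilon\left(\ln\frac4\delta+(n+lm)\ln\frac{40}\varepsilon\right)\right\rceil \tag{6}$$
independent scenarios, where $1-\delta$ is the confidence.

A state is *robustly feasible* if some plan satisfies (4) for all words over $\bar{\mathbb G}$. Predictions are affine in each letter, so it suffices to check words over the vertices. Shifting such a plan shows that the robustly feasible states form a robust control invariant set. They therefore belong to the maximal one.

**Remark 3.** In [1], each constraint row may have its own scenarios. Our lower bounds allow this, provided no row's set is empty. Their proofs use only one row that depends on the uncertainty, and $\mathbb S_l$ then denotes the scenarios of that row.

## 3 Scenario Complexity of Convergence

We first show that the sample sizes (6) do not give convergence, even for one fixed small system. We then turn to arbitrary scenario sets.

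**Example 4.** Let $q$ be uniform on $[0,1]$, $x=(\xi_1,\dots,\xi_4)$, $u=(b,d)$ and
$$\xi_1^+=b,\qquad \xi_2^+=0,\qquad \xi_3^+=(1-q)\xi_1+q\xi_2,\qquad \xi_4^+=q(b+d).$$
The chance constraint is $\xi_3-\xi_4\le1$ and the input constraint is $\|u\|_\infty\le4$. Take $Q=I$, $R=\operatorname{diag}(1,7/3)$, $K=0$, $\mathbb X_T=\{\|x\|_\infty\le1/2\}$ and equality in (1). Then $K$ is the Riccati gain, with
$$u^\top\tilde Ru=\tfrac73(b^2+d^2)+\tfrac13(b+d)^2 .$$
The state $x_0=(1,5,0,0)$ is robustly feasible, by the one-shot plan with $v_0=(0,4)$.

*For all $T\ge3$ and $\varepsilon,\delta\in(0,1)$, with probability above $0.15$ over the samples (6), the algorithm of [1] with maximal $\mathbb C$ converges from $x_0$ for no disturbance sequence.*

To see this, let $\mu_l$ be the smallest last letter in $\mathbb S_l$. Suppose that $0<3\mu_1\le\min\{\mu_2,1/2\}$, and put $\bar b=1/(1-3\mu_1)\in(1,2]$. A one-shot plan with $v_0=(b,d)\in\mathbb U$ reaches the origin in three steps. It satisfies (4) if $(1-\mu_2)b\le1$ and
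$$(1-q)\xi_1+q(\xi_2-b-d)\le1\qquad\text{for all }q\in\mathbb S_1. \tag{7}$$
The choice $(\bar b,\bar b)$ shows that $\{\xi_1=\bar b,\ \xi_2=0\}$ is robust control invariant, so this set lies in $\mathbb C$.

At $x_0$, and at every state with $\xi_1\ge\bar b$ and $\xi_2=0$, constraint (7) for $q=\mu_1$ forces the first input of any feasible plan to satisfy $b+d\ge2\bar b$. If $b<\bar b$, the one-shot plan with $v_0=(\bar b,\,b+d-\bar b)$ is feasible and, by (3), cheaper. Hence $\xi_1\ge\bar b$ at all times $k\ge1$.

Finally, $1-3\mu\ge(1-\mu)^4$ on $[0,1/6]$, and (6) gives $N_1>100$ and $N_2\le1.4N_1$. The supposed event thus has probability
$$\int_0^{1/6}N_1(1-\mu)^{N_1-1}(1-3\mu)^{N_2}\,d\mu\ \ge\ \frac{N_1}{N_1+4N_2}\left(1-(5/6)^{N_1+4N_2}\right)>0.15 .$$

In this example, the controller always plans to stop at the next step, and then finds that a different scenario forbids it. A natural remedy is to make each $\mathbb S_{l+1}$ richer than $\mathbb S_l$. The next result shows that this may have to be done by a constant factor at every step.

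### 3.1 An Exponential Lower Bound

**Theorem 5 (Lower Bound).** For all integers $r\ge1$ and $T\ge3$, there is an instance satisfying Assumptions 1 and 2, with $5r$ equiprobable letters, $K=0$, $m\le3rT^2$ and $n\le3rT^3$, and a polytope $\mathbb X_0$ of robustly feasible states, such that the following hold.

1. Some design of size $5r+T-1$ has $\mathbb C=\mathbb X_0$ and satisfies all state and input constraints surely in closed loop.
2. Consider any design with $\mathbb X_0\subseteq\mathbb C$ and
$$|\mathbb S_{T-1}|<(r+1)^{T-2}.$$
Then there is an $x_0\in\mathbb X_0$ with $\|x_k\|_\infty\ge1$ for all $k$ and all disturbance sequences.
3. In any design with $\mathbb X_0\subseteq\mathbb C$, each word of $\mathbb S_{T-1}$ contributes a nonredundant inequality.

**The instance.** Label the letters by $\Sigma=\mathbb N_1^{5r}$ and put
$$\beta=T^{-2},\qquad \eta=\frac{\beta}{2(T^2+160)},\qquad D=T^2/\eta .$$
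The input is $u=(a,d,\theta)$, with scalars $a,d$ and a table $\theta$. For $i\in\mathbb N_1^{T-1}$, *block* $i$ of the table has entries $\theta(i,j,\sigma)$, where $j\in\mathbb N_0^{i-1}$ and $\sigma\in\Sigma$. There are further entries $\theta(0,0,\sigma)$. The set $\mathbb U$ is given by
$$|a|\le1,\qquad a-1\le d\le D,\qquad -\beta\,\frac{1+a}2\le\theta\le1\ \text{ entrywise}. \tag{8}$$

The state $x_k$ stores $u_{k-1},\dots,u_{k-T}$ and scalars $z^{i,j}_k,e_k,c_k$, which evolve as
$$
\begin{aligned}
z^{i,0}_{k+1}&=\theta_k(i,0,q_k)-\eta d_k, &\quad z^{i,j}_{k+1}&=z^{i,j-1}_k+\theta_{k-j}(i,j,q_k)\quad(1\le j<i),\\
e_{k+1}&=\theta_k(0,0,q_k), & c_{k+1}&=2e_k-a_k .
\end{aligned}
$$
For each letter these equations are linear. The dimensions are $m=2+5r\left(1+\binom T2\right)\le\frac52rT^2$ and $n=Tm+\binom T2+2\le3rT^3$.

After $T$ steps, the state depends only on the last $T$ inputs and letters. The output $y_k=\sum_iz_k^{i,i-1}$ then equals
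$$y_k=\sum_{i=1}^{T-1}\left(\sum_{j=0}^{i-1}\theta_{k-i}(i,j,q_{k-i+j})-\eta d_{k-i}\right). \tag{9}$$
Thus block $i$ of an input is read by $i$ consecutive letters and then appears in the output. The state constraints are
$$y_k\le1,\qquad \|\theta_{k-1}-\theta_{k-2}\|_\infty\le1-a_{k-1}. \tag{10}$$
The second, the *copy constraint*, is deterministic. It says that an input with $a=1$ must repeat the previous table.

The terminal set is given in Appendix A. It has two properties.

- **(T1)** Every one-shot plan with $v_0\in\mathbb U$ meets the terminal constraint for all words.
- **(T2)** If $v_0=(a,d,\theta)$, the terminal constraint contains the deterministic inequalities $\|v_j\|_\infty\le\eta(1-a)$, $j\ge1$.

Let $\mathbb X_0$ be the convex hull of the states reachable from the origin with inputs in $\mathbb U$. These states form finitely many linear images of $\mathbb U^T$, so $\mathbb X_0$ is a polytope.

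The stage cost is
$$c^2+\tfrac1{40}(a+d)^2+\nu\left(\|x\|_2^2+\|u\|_2^2\right),$$
and $P$ solves (1) with equality. Hence $J_T$ is the expected infinite sum of stage costs when the plan is followed by zero inputs. Write $J_T=J'+\nu J''$, where neither form depends on $\nu$. Fix $\nu>0$ so small that
$$\nu\|\nabla_{\mathbf v}J''\|_1\le\tfrac1{40}\qquad\text{on }\mathbb X_0\times\mathbb U^T. \tag{11}$$
None of these data depends on the design.

The key step is that every scenario needs many predecessors.

**Lemma 6 (Predecessors).** Consider a design with $\mathbb X_0\subseteq\mathbb C$. Let $l\in\mathbb N_1^{T-2}$ and $s=s_1\cdots s_l\in\mathbb S_l$, and suppose that
$$\Gamma=\{\sigma\in\Sigma\mid\sigma s\in\mathbb S_{l+1}\}$$
has at most $r$ elements. Then there is an $x_0\in\mathbb X_0$ with $\|x_k\|_\infty\ge1$ for all $k$ and all disturbance sequences.

*Proof.* Let $\alpha=(1+l\beta)/(l+1)$. Since $l^2\beta\le1$, we have $l\alpha\le1$. Define $u^\circ=(1,0,\theta^\circ)\in\mathbb U$ by
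$$
\begin{aligned}
\theta^\circ(0,0,\sigma)&=\mathbf 1\{\sigma\in\Gamma\}, &\quad \theta^\circ(l,j,\sigma)&=-\beta\quad(0\le j<l),\\
\theta^\circ(l+1,0,\sigma)&=\alpha\mathbf 1\{\sigma\notin\Gamma\}, & \theta^\circ(l+1,j,\sigma)&=\alpha\mathbf 1\{\sigma=s_j\}\quad(1\le j\le l),
\end{aligned}
$$
with all other entries zero. Let $\mathbb L\subseteq\mathbb X_0$ be the set of states that can result from $T$ consecutive applications of $u^\circ$. Every $x\in\mathbb L$ has $\|x\|_\infty\ge1$, and $u^\circ$ maps $\mathbb L$ into itself for every letter. It therefore suffices to show that $\mathbf v^\circ=(u^\circ,0,\dots,0)$ is the optimal plan at every $x_k\in\mathbb L$.

*Feasibility.* The input, copy and terminal constraints hold. Constraint (5) holds because no input in $\mathbb U$ leads out of $\mathbb X_0$. For the output we use (9).

- At prediction steps $1,\dots,l$, block $l$ contributes $-l\beta$ and block $l+1$ at most $(l+1)\alpha$. Hence $y\le1$.
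- At step $l+1$, only block $l+1$ contributes. Its $l+1$ terms are all nonzero only for words $\sigma s$ with $\sigma\notin\Gamma$, and these are not in $\mathbb S_{l+1}$. Hence $y\le l\alpha\le1$ for all words in $\mathbb S_{l+1}$.
- At later steps, $y=0$.

*Optimality.* Let $\mathbf v$ be feasible, write $v_0=(a,d,\theta)$ and put $t=1-a\ge0$. By (8), the copy constraint and (T2),
$$d\ge-t,\qquad\|\theta-\theta^\circ\|_\infty\le t,\qquad\|v_j\|_\infty\le\eta t\quad(j\ge1). \tag{12}$$
In particular, $\|\mathbf v-\mathbf v^\circ\|_\infty\le t+|d|$. By strict convexity, it is enough to prove
$$\Delta:=\nabla_{\mathbf v}J_T(x_k,\mathbf v^\circ)^\top(\mathbf v-\mathbf v^\circ)\ge0 .$$
Squares that vanish at $\mathbf v^\circ$ do not contribute to $\Delta$. Four contributions remain.

- The term $c_{k+1}^2=(2e_k-a)^2$ contributes $(4e_k-2)t$.
- At $\mathbf v^\circ$ we have $c_{k+2}=2\cdot\mathbf 1\{q_k\in\Gamma\}$, and by (12) this value changes by at most $(2+\eta)t$. Since $\mathbb P(\Gamma)\le1/5$ and $\eta\le1/8$, the term $\mathbb Ec_{k+2}^2$ contributes at least $-\frac45(2+\eta)t\ge-1.7t$.
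- The term $(a+d)^2/40$ contributes $(d-t)/20\ge(|d|-3t)/20$.
- By (11), $\nu J''$ contributes at least $-(t+|d|)/40$.

Summing gives
$$\Delta\ge4(e_k-1)t+\frac{|d|}{40}. \tag{13}$$

If $q_{k-1}\in\Gamma$, then $e_k=1$ and $\Delta\ge0$.

If $q_{k-1}\notin\Gamma$, then $e_k=0$, and we use the constraint $y_{k+l}\le1$ for the scenario $s$. Block $l+1$ of $u_{k-1}=u^\circ$ is read by the word $q_{k-1}s$ and contributes $(l+1)\alpha=1+l\beta$. Higher blocks contribute zero. By (8), block $l$ of $v_0$ contributes at least $-l\beta(1-t/2)-\eta d$. By (12), the lower blocks together contribute at least $-T^2\eta t$. Therefore
$$1\ge1+\frac{l\beta t}2-\eta d-T^2\eta t,\qquad\text{so}\qquad d\ge\left(\frac\beta{2\eta}-T^2\right)t=160\,t. \tag{14}$$
Again (13) gives $\Delta\ge0$. ∎

The two cases explain the failure. Stopping at the next step is cheap on average and allowed by all current scenarios. Once the next letter is known, stopping is either expensive or forbidden.

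*Proof of Theorem 5.* Consider the one-shot plan with $v_0=(0,D,0)$ at a reachable state. It meets the input, copy and terminal constraints. By (9), it gives $y\le T^2/2+2\eta T-\eta D\le1$ at steps $1,\dots,T-1$ for all words. By convexity, all of $\mathbb X_0$ is robustly feasible.

For item 1, take $\mathbb A=\emptyset$, $\mathbb C=\mathbb X_0$, $\mathbb S_1=\Sigma$ and one word in each other $\mathbb S_l$. This is a design because no input in $\mathbb U$ leads out of $\mathbb X_0$. It enforces $x_{k+1}\in\mathbb X$ for every letter.

For item 2, suppose that there is no such $x_0$. By Lemma 6, $|\mathbb S_{l+1}|\ge(r+1)|\mathbb S_l|$ for all $l\in\mathbb N_1^{T-2}$. Hence $|\mathbb S_{T-1}|\ge(r+1)^{T-2}$.

For item 3, let $s_0\cdots s_{T-2}\in\mathbb S_{T-1}$. Take $x=0$ and the one-shot plan with $a=d=0$ whose only nonzero table entries are $\theta(T-1,j,s_j)=1/(T-2)$. This pair violates the output constraint for that word and satisfies every other constraint. ∎

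### 3.2 The Riccati Gain without Anchors

The state $c$ couples consecutive inputs in the cost, so $K=0$ is not the Riccati gain above. For the algorithm of [1], the first step constraint can take over the role of this coupling.

**Proposition 7 (Unanchored Designs).** For all $r\ge1$ and $T\ge4$, there is an instance satisfying Assumptions 1 and 2, of the same dimensions as in Theorem 5, in which $K=0$ is the Riccati gain. It has a polytope $\mathbb X_0$ of robustly feasible states with the following property. For every design with $\mathbb A=\emptyset$, $\mathbb X_0\subseteq\mathbb C$ and $|\mathbb S_{T-1}|<(5r)^{T-3}$, some $x_0\in\mathbb X_0$ gives $\|x_k\|_\infty\ge1$ for all $k$ and all disturbance sequences.

*Proof.* Put $l=T-2$. Modify the instance by setting $c_{k+1}=0$ and keeping only blocks $l$ and $l+1$ in the output. Again let $P$ solve (1) with equality.

Give the stored input $u_{k-i}$ age $i$, the coordinate $z^{i,j}$ age $j+1$, and $e,c$ age $1$. Then $B$ maps into age $1$, $A$ raises the age by one, and $Q$ is diagonal. Hence $P$ is block diagonal by age and $B^\top PA=0$, so $K=0$ is the Riccati gain.

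For each $s\in\Sigma^l$, define $u^\circ$ and $\mathbb L=\mathbb L(s)$ as in Lemma 6, with $\Gamma=\emptyset$. Let $\mathbb X_0=\operatorname{co}\bigcup_s\mathbb L(s)$ and choose $\nu$ by (11). The one-shot plan with $v_0=(0,D,0)$ is robustly feasible on $\mathbb L(s)$. Indeed, $y\le(l+1)\alpha-l\beta=1$ before step $l$, and the term $-\eta D$ is present at steps $l$ and $l+1$.

At least $(5r)^{T-3}$ words of length $l$ end in a letter of $\mathbb S_1$. One of them, $s$, is therefore not a suffix of any word in $\mathbb S_{T-1}$. At $x_k\in\mathbb L(s)$, the plan $\mathbf v^\circ$ satisfies (4) as in Lemma 6. It satisfies the first step constraint because $\operatorname{co}\mathbb L(s)\subseteq\mathbb C$.

Let $\mathbf v$ be any feasible plan. Apply $v_0$ and afterwards the controller, with disturbances $s_1,\dots,s_{l-1}$. The state remains in $\mathbb C$, so the program is feasible at time $k+l-1$. Since $s_l\in\mathbb S_1$, it follows that $y_{k+l}\le1$ along $s$.

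This output does not depend on the inputs after time $k$. Thus $\mathbf v$ satisfies the constraint for $s$, and (14) gives $d\ge160t$. The terms in $c$ are now absent, so
$$\Delta\ge\frac{|d|-3t}{20}-\frac{t+|d|}{40}\ge0 .$$
Hence $\mathbf v^\circ$ is optimal and the state remains in $\mathbb L(s)$. ∎

### 3.3 Properties of Anchored Designs

**Theorem 8 (Convergence).** Let Assumptions 1 and 2 hold. Let $\mathbb X_0$ be a polytope of robustly feasible states, and let $N\ge0$ scenarios of length at most $T$ be given. There is a design containing these scenarios, with a polytope $\mathbb C\supseteq\mathbb X_0$ and size at most
$$(T+1)(TN+1)M^T,\qquad M=\tfrac32(n+m)^2,$$
for which the origin is stable in probability and $x_k\to0$ almost surely from every $x_0\in\mathbb C$. If $K$ is the Riccati gain, this holds with $M=1$, using any single letter as anchor.

The given scenarios may be those drawn in [1]. Adding constraints preserves the guarantee of chance constraint satisfaction proved there. No hypothesis on $\varepsilon_f$ is needed.

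*Proof.*

*Step 1: the design.* For the Riccati gain, let $\mathbb A$ be any singleton in $\mathbb G$. Otherwise, put $G(q)=[A_{cl}(q)\ \ B(q)]$ and let $W$ be the matrix of $J_T(\cdot,0)$. The pair $(G,G^\top WG)$ ranges over a compact subset of a space of dimension
$$n(n+m)+\binom{n+m+1}2\le M-1 .$$
By Carathéodory's theorem, its mean is a convex combination of its values at no more than $M$ letters. Take these as anchors. For fixed $(x,\mathbf v)$, the quantity $J_T(\hat x(q),\tilde{\mathbf v})$ is affine in that pair. Hence (2) gives
$$\min_{\sigma\in\mathbb A}J_T(\hat x(\sigma),\tilde{\mathbf v})\le J_T(x,\mathbf v)-x^\top Qx. \tag{15}$$

Let $\mathbb W$ consist of the empty word and all prefixes of the given scenarios, so that $|\mathbb W|\le TN+1$. Let $\mathbb S_l$ consist of all words of length $l$ formed by a word over $\mathbb A$ followed by a word in $\mathbb W$. This gives the stated size. Moreover, $\mathbb A\mathbb S_l\subseteq\mathbb S_{l+1}$, and prefixes of scenarios are scenarios.

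For each vertex of $\mathbb X_0$, fix a robustly feasible plan. Collect its predictions for all words of length $0,\dots,T$ over the vertices of $\bar{\mathbb G}$. Let $\mathbb C$ be the convex hull of these points and $\mathbb X_T$.

At each collected point, the remaining part of the plan, padded with zeros, satisfies (4) for all words and keeps all predictions in $\mathbb C$. The zero plan does the same on $\mathbb X_T$. By convexity, the program is feasible on $\mathbb C$. The minimizer of a strictly convex multiparametric quadratic program is continuous on its feasible set [11], so the control law is continuous on $\mathbb C$.

*Step 2: if $\mathbf v$ is feasible at $x$ and $\sigma\in\mathbb A$, then $\tilde{\mathbf v}$ is feasible at $\hat x(\sigma)$.* For a word $s$ of length at most $T-1$, the new prediction along $s$ is the old prediction along $\sigma s$. This gives all constraints in (4) and (5) with $l\le T-2$. For $s\in\mathbb S_{T-1}$, the new prediction lies in $\mathbb X_T$. The remaining constraints follow from Assumption 2, closure under prefixes, and $\mathbb X_T\subseteq\mathbb C$.

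*Step 3: local stability.* Let $V_0(x)=\min_{\mathbf v}J_T(x,\mathbf v)\ge x^\top Qx$ be the unconstrained value. Its minimizer is linear in $x$, and $(0,0)$ is interior to the constraints. So, for some $\rho>0$, the controller uses this minimizer on $\{V_0<\rho\}\subseteq\mathbb C$. There, by (2),
$$\mathbb E\{V_0(x_{k+1})\mid x_k\}\le V_0(x_k)-x_k^\top Qx_k .$$
For $\rho'\le\rho$, let $\tau$ be the exit time from $\{V_0<\rho'\}$. Optional stopping gives
$$\mathbb P\{\tau<\infty\}\le V_0(x_0)/\rho',\qquad\mathbb E\sum_{k<\tau}x_k^\top Qx_k\le V_0(x_0).$$
This proves stability in probability. It also shows that $x_k\to0$ with probability at least $1/2$ from every point of $\mathbb B=\{V_0<\rho/2\}$.

*Step 4: reachability of $\mathbb B$.* Let $\mathbb O$ be the set of $x\in\mathbb C$ from which some word over $\mathbb G$ steers the closed loop into $\mathbb B$. By continuity, $\mathbb O$ is open in $\mathbb C$. We claim that $\mathbb O=\mathbb C$.

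For the anchors chosen by Carathéodory's theorem, Step 2 and (15) provide at every state an anchor that lowers the optimal cost by at least $x^\top Qx$. Along these letters the state tends to zero, which proves the claim.

For the Riccati gain, let the disturbance always equal the anchor $\sigma$. Give plans the norm $\|\mathbf v\|^2=\sum_lv_l^\top\tilde Rv_l$, and let $S$ denote the shift. By (3) and Step 2, the optimal plan $\mathbf v^*_{k+1}$ is the point of least norm in a convex set containing $S\mathbf v_k^*$. Hence
$$\|\mathbf v^*_{k+1}-S\mathbf v^*_k\|^2\le\|S\mathbf v_k^*\|^2-\|\mathbf v^*_{k+1}\|^2\le\|\mathbf v^*_k\|^2-\|\mathbf v^*_{k+1}\|^2 .$$
The left side is summable. Since $T$ shifts annihilate every plan, $\mathbf v_k^*\to0$. The difference between $x_{k+T}$ and its prediction at time $k$ along $\sigma\cdots\sigma\in\mathbb S_T$ therefore tends to zero. Thus the distance from $x_k$ to $\mathbb X_T$ tends to zero.

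On $\mathbb X_T$ the zero plan is optimal, and (1) gives almost sure convergence. So $\mathbb X_T\subseteq\mathbb O$. The compact set $\mathbb C\setminus\mathbb O$, if nonempty, has positive distance from $\mathbb X_T$. Hence $x_k\in\mathbb O$ for large $k$, and therefore $x_0\in\mathbb O$.

*Step 5: almost sure convergence.* Let $h(x)$ be the probability of convergence from $x$. A word that steers $x$ into $\mathbb B$ still does so after small changes of $x$ and of its letters. Neighborhoods of letters in the support have positive probability. By Steps 3 and 4 and compactness, $\inf_{\mathbb C}h>0$.

By the Markov property and Lévy's zero-one law, $h(x_k)$ tends almost surely to the indicator of the event $\{x_k\to0\}$. That indicator must therefore equal one. ∎

**Corollary 9 (Worst-Case Size).** Fix $T\ge3$ and $\bar n\ge4T^3$. Consider all instances satisfying Assumptions 1 and 2 with $n+m\le\bar n$, and all polytopes $\mathbb X_0$ of robustly feasible states. Let $N^*$ be the worst-case least size of a design with $\mathbb X_0\subseteq\mathbb C$ that converges almost surely from all of $\mathbb X_0$. Then
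$$\left(\frac{\bar n}{4T^3}\right)^{T-2}\le N^*\le(T+1)\left(\tfrac32\bar n^2\right)^T .$$
In particular, $\ln N^*=\Theta(T\ln\bar n)$ for $\bar n\ge4T^4$.

*Proof.* Apply Theorem 5 with $r=\lfloor\bar n/(4T^3)\rfloor$, noting that $n+m\le4rT^3$. Apply Theorem 8 with $N=0$. For $\bar n\ge4T^4$, we have $\bar n/(4T^3)\ge(\bar n/4)^{1/4}$. ∎

## 4 Conclusions and Future Work

The polynomial sample bounds of [1] cannot be extended from constraint satisfaction to convergence, whatever rule selects the scenarios. Anchoring restores convergence on polytopes of robustly feasible states, but for a general gain its worst-case cost is exponential in the horizon. With both anchoring and the Riccati gain, a factor $O(T^2)$ more scenarios suffices.

The lower bounds use systems whose dimension grows with $T$, with specified weights and terminal sets. Their nonconvergent initial state depends on the scenarios, unlike that of Example 4. Theorem 8 gives no convergence rate, and it does not count the facets of $\mathbb C$. It remains open whether an exponential lower bound holds in fixed dimension, and where between $T-2$ and $2T$ the exponent of $\bar n$ in Corollary 9 lies.

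## Appendix A. The Terminal Set

Write $u^{[i]}$ for the input stored $i$ steps ago and $a^{[i]}$ for its first entry. Define
$$\kappa(x)=\max\left\{\max_{i<T}\|u^{[i]}\|_\infty,\ \max_{i,j}\frac{|z^{i,j}|}{j+1},\ |e|,\ \frac{|c|}2\right\},$$
$$\mathbb X_T=\left\{x\ \middle|\ u^{[T]}\in\mathbb U,\ \kappa(x)\le\eta/2,\ \kappa(x)\le\eta\left(1-a^{[T]}\right)\right\}.$$
This set is a polytope. Like $\mathbb X$ and $\mathbb U$, it has the origin in its interior and is described by $O(rT^3)$ inequalities. The following checks apply to the instances of both Theorem 5 and Proposition 7.

*Admissibility.* On $\mathbb X_T$ we have $|y|\le T^2\eta/4\le1$. The copy constraint holds because $3\eta/2\le1$. Also $K\mathbb X_T=\{0\}\subseteq\mathbb U$.

*Invariance.* Under zero input, $\kappa$ does not increase: the new $z^{i,j}$ is at most $(j+1)\kappa$ in absolute value, the new $e$ is zero, and the new $c$ is at most $2|e|$ in absolute value. The new oldest input has norm at most $\eta/2\le\beta/4$. It therefore lies in $\mathbb U$ and satisfies $\eta(1-a^{[T]})\ge\eta/2$.

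*Properties (T1) and (T2).* At prediction step $T$, the oldest stored input is $v_0$ and the others are $v_1,\dots,v_{T-1}$. This gives (T2). Since $T\ge3$, the coordinates $z^{i,j},e,c$ at that step depend only on $v_1,\dots,v_{T-1}$ and the letters. A one-shot plan thus has $\kappa=0$, which gives (T1).
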